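# The Smallest Branch-and-Bound Tree for Sparse Ridge Regression: Its Exact Exponent under Gaussian Design and Sublinear Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

OKRidge certifies a solution of $k$-sparse ridge regression by branching on variables and pruning with a perspective lower bound. We determine how small such a certificate can be. Suppose the $n\times d$ design is i.i.d. Gaussian, $\log^2 d\ll k\ll d$, $n$ is proportional to $k\log(d/k)$, and the ridge parameter is proportional to $n$. For every fixed Gaussian noise level and every continuous limiting signal profile, the smallest tree has $\binom dk^{E+o(1)}$ nodes with high probability, where $E$ is given by a one-dimensional variational formula. The lower bound holds for all variable-branching rules, including those with unlimited computation. It persists when the optimal perspective semidefinite program is solved at every node. The matching upper bound is an explicit tree that branches first on the true support. The formula yields a sharp sample-size threshold for $E>0$. For equal-magnitude signals just below this threshold, every branching order fixed in advance is exponentially worse than the best tree.

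## 1 Introduction

Exact solvers for sparse regression return a model together with a proof that no better model exists. We study the length of this proof in the model

$$y=X\beta^*+\epsilon,\qquad \|\beta^*\|_0\le k, \tag{1}$$

where $X\in\mathbb R^{n\times d}$ has i.i.d. $\mathcal N(0,1)$ entries and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. The problem to be solved is

$$\mathrm{OPT}=\min_\beta\ \|y-X\beta\|^2+\lambda\|\beta\|^2\quad\text{s.t.}\quad\|\beta\|_0\le k. \tag{2}$$

OKRidge [2] solves (2) by branch-and-bound. Li, Wang and Liu [1] asked whether it can be relied on at large scale, and studied the estimation error of a convex surrogate under (1). That surrogate involves no branching. A completed run of OKRidge returns the minimizer of (2), as every exact solver does, so its usefulness at scale depends on how many nodes it needs.

Analyzing one branching rule would leave open whether another is far better. We therefore study the *smallest* tree, whose size we denote by $\mathsf N_{\rm opt}$. Suppose that $\log^2d\ll k\ll d$, $n\sim2\alpha k\log(d/k)$ and $\lambda=\ell n$, and that the signal has a limiting profile (Assumption 3.1). We prove that

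$$\frac{\log \mathsf N_{\rm opt}}{k\log(d/k)}\xrightarrow{P}\max_{0\le u\le1}\ \sup_{0<t<1}\ \{ut-\alpha J(t,s(u))\}. \tag{3}$$

Here $s(u)$ is determined by the model parameters through scalar equations, and

$$J(t,s)=\inf_c\left\{ts\int_0^1c(r)^2dr+\int_0^t\frac{c(r)^2\,dr}{\ell/(ts)+(\int_r^1c)^2/(t-r)}\right\}, \tag{4}$$

with $c$ ranging over positive step functions of integral one. We also obtain the exponent needed to certify any weaker lower bound. This gives the best possible tradeoff between nodes and optimality gap.

For a unit-norm signal with $k$ equal magnitudes, the exponent (3) is positive exactly when

$$\alpha<1+\sigma^2(1+1/\ell).$$

### 1.1 Outline

Section 2 discusses earlier work, and Section 3 defines the trees and the variational problem. Section 4 rewrites pruning as an eigenvalue condition. Section 5 gives the matching bounds and the main theorem. Section 6 draws consequences, and Section 7 concludes. Appendix A lists limitations, and the remaining appendices contain the proofs.

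## 2 Related work

### 2.1 Optimal Methods

Problem (2) and its penalized form are solved exactly by cutting planes [3] and by specialized branch-and-bound [2, 4, 5]. Bertsimas and Van Parys [3] observed that the running time of their method collapses once $n$ passes a threshold, and reported growth like $\binom dk$ below it. Their observation is the closest precursor of our question. Gamarnik and Zadik [6] used moment methods to study the optimal value and solution geometry for binary coefficients.

### 2.2 Lower Bound Methods

The perspective, or Boolean, relaxation is studied in [7, 8]. The optimal perspective relaxation [9] strengthens it by semidefinite programming; see also [10]. Probabilistic analyses have concentrated on when a relaxation is exact or nearly exact at the root [7, 11]. We treat the regime where a gap remains and must be closed by branching.

### 2.3 Tree Size

Exponential lower bounds on branch-and-bound trees are known for knapsack and other integer programs [12, 13]. We know of no earlier determination of the exponent of the smallest tree for sparse regression.

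Counting nodes through a randomized descent is the Prover–Delayer method of proof complexity [14]. Our descent moves in successive orthogonal directions, an idea familiar from Subag's algorithm for spin glasses [15]. The additional difficulty here is that the tree sees all the data and can delete the columns that the descent will need later.

## 3 Preliminary

### 3.1 Relaxations and Trees

A *node* is a pair $(I_0,I_1)$ of disjoint subsets of $[d]$ with $|I_1|\le k$. The other variables are *free*. A vector $z\in[0,1]^d$ is feasible for the node if $z=0$ on $I_0$, $z=1$ on $I_1$, and $\sum_jz_j\le k$. The *perspective bound* of the node is

$$\min_{\beta,\ z\text{ feasible}}\ \|y-X\beta\|^2+\lambda\sum_j\beta_j^2/z_j, \tag{5}$$

where $z_j=0$ forces $\beta_j=0$. The *semidefinite bound* [9] is the minimum of

$$\|y\|^2-2y^\top X\beta+\langle X^\top X+\lambda I,W\rangle\quad\text{s.t.}\quad W\succeq\beta\beta^\top,\quad \beta_j^2\le z_jW_{jj}, \tag{6}$$

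over feasible $z$, with the variables in $I_0$ deleted. It is at least (5). It also dominates both bounds computed by OKRidge, including their eigenvalue shift.

Fix one of the two bounds and a level $v>0$. A node is *open* if its bound is less than $nv$. Ancestors of open nodes are open.

A *$v$-tree* starts from $(\emptyset,\emptyset)$ and splits each internal node by setting one free variable to $0$ or $1$. Each leaf must be not open, have $|I_1|=k$, or have no free variable. Let $\mathsf N(v)$ be the least number of nodes in a $v$-tree. It is nondecreasing in $v$. Every completed branch-and-bound run is an $(\mathrm{OPT}/n)$-tree, and we set $\mathsf N_{\rm opt}=\mathsf N(\mathrm{OPT}/n)$.

### 3.2 Probabilistic Tools

**(T1) Gaussian concentration [16].** Let $G$ be an $n\times N$ standard Gaussian matrix. Each of the following events has probability at most $e^{-t^2/2}$:

- $\|G\|_{\rm op}>\sqrt n+\sqrt N+t$;
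- $s_{\min}(G)<\sqrt n-\sqrt N-t$, when $N\le n$;
- the Frobenius distance from $G$ to a given set of measure at least $1/2$ exceeds $t$.

**(T2) Relative VC inequality [17, Theorem 5.1].** Let $P_N$ be the empirical law of $N$ independent samples from $P$. Consider a class of sets with shatter function $\mathsf s$. With probability at least $1-2\delta$, every set $B$ in the class satisfies
$$|P(B)-P_N(B)|\le2\sqrt{\max\{P(B),P_N(B)\}\log(4\mathsf s(2N)/\delta)/N}.$$

**(T3) Freedman's inequality [18].** Let a martingale start at $0$ and have increments bounded in absolute value by $b$. The probability that it ends at or above $t>0$ with predictable quadratic variation at most $w$ is at most $\exp\{-t^2/(2w+2bt)\}$.

### 3.3 Basic Concepts

Write $L=\log(d/k)$.

**Assumption 3.1.** The constants $\alpha,\ell>0$ and $\sigma\ge0$ are fixed, and $\lambda=\ell n$. As $d\to\infty$,
$$k/d\to0,\qquad k/\log^2d\to\infty,\qquad n/(2kL)\to\alpha.$$
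The vector $\beta^*$ is deterministic and vanishes outside a set $S$ of size $k$. For each $u\in[0,1]$, the sum of the $\lfloor uk\rfloor$ smallest values of $(\beta_j^*)^2$, $j\in S$, converges to $e(u)$. The function $e$ is continuous, and $\sigma^2+e(1)>0$.

In particular, $k=o(n)$, $n=o(d)$ and $\log\binom dk\sim kL$. Columns outside $S$ are called *null*.

For $0<T<u$ and a positive step function $c$ on $[0,u]$, define

$$\Gamma(r)=\int_r^uc,\qquad R(r)=\frac{\Gamma(r)^2}{T-r},\qquad \mathcal J_s(c,T)=\frac{s}{R(0)}\int_0^uc^2+\int_0^T\frac{s\,c(r)^2\,dr}{\ell R(0)+sR(r)}. \tag{7}$$

Neither multiplying $c$ by a constant nor dilating the interval changes $\mathcal J_s$. Its infimum over $c$ is therefore $J(T/u,s)$, with $J$ as in (4) and $J(t,0)=0$. Put

$$V(u,s)=\sup_{0<t<1}\{ut-\alpha J(t,s)\}.$$

**Lemma 3.2.** *The function $J(t,\cdot)$ is concave and nondecreasing, and*

$$ts+\frac{t^2s}{2(1+\ell+2s)}\le J(t,s)\le\frac{ts}{1-t}. \tag{8}$$

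*The function $V$ is continuous on $[0,1]\times[0,\infty)$ and nonincreasing in $s$. Moreover,*

$$(\sqrt u-\sqrt{\alpha s})_+^2\le V(u,s)\le(u-\alpha s)_+. \tag{9}$$

The proof is in Appendix B. The signal enters through

$$\Phi(u,s)=\ell\left(\frac{\sigma^2+e(u)}{\ell+s}+\frac{e(1)-e(u)}{1+\ell+s}\right),\qquad s(u,v)=\inf\{s\ge0:\Phi(u,s)\le v\}.$$

Our exponent is the continuous nondecreasing function

$$E(v)=\max_{0\le u\le1}V(u,s(u,v)),\qquad v>0. \tag{10}$$

## 4 Spectral Form of the Lower Bound in OKRidge

Let $X_j$ be the $j$-th column of $X$, and put $x_j=X_j/\sqrt n$. For any vector $b$ and any $z\ge0$,

$$\min_\beta\Big\{\Big\|b-\sum_j\beta_jx_j\Big\|^2+\ell\sum_j\frac{\beta_j^2}{z_j}\Big\}<\ell\iff bb^\top\prec\ell I+\sum_jz_jx_jx_j^\top. \tag{11}$$

This holds because the minimum equals $\ell\, b^\top(\ell I+\sum_jz_jx_jx_j^\top)^{-1}b$.

Put $\bar y=\sqrt{\ell/(nv)}\,y$. After rescaling $\beta$, a node is open for (5) exactly when (11) holds with $b=\bar y$ and some feasible $z$. For $A\subseteq S$, define

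$$M_A=\bar y\bar y^\top-\sum_{j\in A}x_jx_j^\top,\qquad u_A=1-\frac{|A|}k,\qquad s_A=(\lambda_{\max}(M_A)-\ell)_+.$$

The matrix $M_A$ is independent of the null columns. It has rank at most $k+1$ and at most one positive eigenvalue.

**Lemma 4.1.** *Let Assumption 3.1 hold and fix $v>0$.*

*(i) A descendant of $(S\setminus A,A)$ is open for the perspective bound if and only if some feasible $z$ satisfies $M_A\prec\ell I+\sum_{j\notin S}z_jx_jx_j^\top$.*

*(ii) Uniformly in $A$, we have $s_A\ge s(u_A,v)-o_P(1)$. If $A$ indexes the $|A|$ coefficients of largest magnitude, then $s_A=s(u_A,v)+o_P(1)$.*

The proof is in Appendix B. There are only $2^k=e^{o(kL)}$ sets $A$, so each of these subproblems can be treated separately.

## 5 The Tree Size Analysis for OKRidge

### 5.1 A Lower Bound for Every Rule

**Theorem 5.1.** *Let Assumption 3.1 hold, and fix $v,s,\delta>0$ and $u\in(0,1]$. With probability tending to one, the following is true. If some $A\subseteq S$ has $u_A\ge u$ and $s_A\le s$, then every $v$-tree, for either bound, has at least $\exp\{(V(u,s)-\delta)kL\}$ nodes.*

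The proof is in Appendix C. It descends the tree at random while maintaining a pool of columns that supports a good fractional solution. Setting pool columns to one adds noise to this solution, so the pool is narrowed to columns that help cancel the noise. In (7), $Tk$ is the number of null variables set to one, $c$ describes their coefficients, and $\alpha\mathcal J_s$ is the entropy lost by using a narrow pool.

### 5.2 A Matching Branching Rule

Fix $\delta\in(0,1/2)$ and let $m=\lfloor\delta^3k\rfloor$. First branch on all of $S$. Below a node $(S\setminus A,A)$ with $s_A=0$, branch arbitrarily. If $s_A>0$, let $a$ be a unit top eigenvector of $M_A$ and proceed as follows.

Along each path, group the null variables set to one into consecutive batches $B_1,B_2,\dots$ of size $m$. Write $x_{B_i}$ for the matrix of normalized columns in $B_i$, and start with $\mathcal F_0=\operatorname{span}(a)$.

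1. While $B_i$ is being filled, branch on the free column with the longest projection onto $\mathcal W_i=\mathcal F_0\oplus\dots\oplus\mathcal F_{i-1}$.
2. When $B_i$ is full, project $x_{B_i}$ orthogonally to the range of $M_A$ and to all earlier batches. Call the result $Y_i$, and set
$$\mathcal F_i=Y_i(Y_i^\top Y_i)^{-1}x_{B_i}^\top\mathcal W_i. \tag{12}$$

Almost surely every $Y_i$ has full column rank. Stop at any node that is allowed to be a leaf for the perspective bound.

**Theorem 5.2.** *Let Assumption 3.1 hold. For all large $d$ and all $A\subseteq S$, the expected size of the subtree below $(S\setminus A,A)$, conditionally on $(X_S,\epsilon)$, is at most $\exp\{(V(u_A,s_A)+6\delta)kL\}$.*

The proof is in Appendix D.

### 5.3 Tree Size Analysis

Let $\Psi(s)=s+\log(1+s/\ell)$, and define

$$\hat s(u)=\Psi^{-1}(u/\alpha),\qquad v_{\rm opt}=\min_{0\le u\le1}\Phi(u,\hat s(u))>0.$$

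Appendix E shows, as an auxiliary step, that $\mathrm{OPT}/n\to v_{\rm opt}$ in probability.

**Theorem 5.3 (Exact exponent).** *Let Assumption 3.1 hold. For either the perspective bound or the semidefinite bound, and for every fixed $v>0$,*

$$\frac{\log\mathsf N(v)}{k\log(d/k)}\xrightarrow{P}E(v),\qquad\frac{\log\mathsf N_{\rm opt}}{k\log(d/k)}\xrightarrow{P}E(v_{\rm opt}).$$

The proof is in Appendix E. Formula (3) is the second limit, with $s(u)=s(u,v_{\rm opt})$.

**Remark 5.4.** The lower bound applies to OKRidge with any warm start, node order and variable-branching rule, including strong branching and learned rules. It also covers variable fixing based on (5) or (6). Each fixing is a split with one pruned child, so fixings change the node count by a factor $O(d)=e^{o(kL)}$.

## 6 Consequences

Both corollaries below are proved in Appendix F.

### 6.1 The Change of the Exponent with $n$ and $\lambda$

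The limiting objective value of the true support, divided by $n$, is $v_*=\Phi(0,0)$. Put
$$\alpha_c=\sup_{0<u\le1}\frac u{s(u,v_*)}\in(0,\infty].$$

**Corollary 6.1.** *Under Assumption 3.1:*

*(i) $E(v_{\rm opt})>0$ if and only if $\alpha<\alpha_c$.*

*(ii) If $e(u)/u\to0$ as $u\downarrow0$, then $\alpha_c=\infty$.*

*(iii) If $\sigma>0$, then $E(v_{\rm opt})\to1$ as $\ell\downarrow0$, for every fixed $\alpha$.*

Part (ii) covers Gaussian and uniform amplitude profiles. Part (iii) says that, with noise and weak regularization, the best tree has nearly the exponent of exhaustive search.

### 6.2 The Change of the Exponent with the Branching Rule

**Corollary 6.2.** *Let Assumption 3.1 hold with $e(u)=u$. Then $\alpha_c=1+\sigma^2(1+1/\ell)$. For $1/\Psi(1/\alpha_c)\le\alpha<\alpha_c$, we have $v_{\rm opt}=v_*$ and $E(v_{\rm opt})=V(1,1/\alpha_c)$, and*

$$\left(1-\sqrt{\alpha/\alpha_c}\right)^2\le E(v_{\rm opt})\le\frac{(1+\ell)\alpha_c+2}{2\alpha}\left(1-\frac\alpha{\alpha_c}\right)^2.$$

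*In the same range, perspective branching in an order chosen independently of the data needs at least $\exp\{(1-\alpha/\alpha_c-o_P(1))kL\}$ nodes. Moreover, $1-\alpha/\alpha_c>E(v_{\rm opt})$.*

Thus the optimal exponent vanishes quadratically at the threshold, whereas the exponent of a fixed order is at least linear in the distance to it.

## 7 Conclusion

For Gaussian sparse ridge regression with $\log^2d\ll k\ll d$, $n\asymp k\log(d/k)$ and $\lambda\asymp n$, we have determined the exponent of the smallest variable-branching certificate at every target level. Within this regime, the result specifies how much can be gained by improving the branching rule. It also shows that replacing the perspective bound by the optimal perspective bound leaves the exponent unchanged.

# Appendix

## A Limitation and Impact

**Limitation.** The tree of Section 5.2 uses $S$. It is directly implementable when $\beta^*=0$, since any $k$-set then serves as $S$. In general it proves that a small certificate exists, and we bound OKRidge's own rule only from below. Exponent zero means size $e^{o(kL)}$, which need not be polynomial. The ratio $k/d$ may vanish arbitrarily slowly, but the fixed ratio used in [1] is not covered. We do not treat non-Gaussian designs, general disjunctions or additional cutting planes.

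**Impact.** The exponent gives a benchmark for branching rules on a standard synthetic model.

## B Proofs of Lemmas 3.2 and 4.1

*Proof of Lemma 3.2.* The functional (7) is concave and nondecreasing in $s$, and so is its infimum. Take $u=1$. Letting $c$ tend to the indicator of $[t,1]$ gives the upper bound in (8).

For the lower bound, normalize $\int c=1$. Then $\int c^2=1+\int(c-1)^2$, $R(0)=1/t$, and $R\le2/t$ on $[0,t/2]$. Hence
$$\mathcal J_s\ge ts+ts\int_0^{t/2}\left[(c-1)^2+\frac{c^2}{\ell+2s}\right]dr\ge ts+\frac{t^2s}{2(1+\ell+2s)}.$$
Optimizing over $t$ gives (9).

The function $V$ is 1-Lipschitz in $u$. For $0<s<s'$, concavity gives $J(t,s')\le(s'/s)J(t,s)$. Only values of $t$ with $\alpha J(t,s)\le1$ matter in the supremum, so $0\le V(u,s)-V(u,s')\le s'/s-1$. Continuity at $s=0$ follows from (9). ∎

*Proof of Lemma 4.1.* Part (i) is (11). For part (ii), write
$$s_A=\inf\Big\{s\ge0:\frac\ell n\,y^\top\Big((\ell+s)I+\sum_{j\in A}x_jx_j^\top\Big)^{-1}y\le v\Big\}.$$
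By (T1) and $k=o(n)$, the matrix $[X_S,\epsilon/\sigma]/\sqrt n$ is within $o_P(1)$, in operator norm, of a matrix with orthonormal columns. (Omit the last column if $\sigma=0$.) Uniformly in $A$ and $s\ge0$, the quadratic form therefore equals
$$\ell\left(\frac{\sigma^2+\|\beta^*_{S\setminus A}\|^2}{\ell+s}+\frac{\|\beta_A^*\|^2}{1+\ell+s}\right)+o_P(1).$$
The convergence defining $e$ is uniform, by monotonicity and continuity. The displayed quantity is thus at least $\Phi(u_A,s)-o_P(1)$, with asymptotic equality when $A$ indexes the largest coefficients. The claim follows because $\Phi$ is continuous and decreases strictly to zero in $s$. ∎

## C Proof of Theorem 5.1

Write $\zeta=\ell+s$ and $V=V(u,s)$. We may assume $V>\delta$. If $a$ is a unit top eigenvector of $M_A$, then $M_A\preceq\zeta aa^\top$.

**Step 1: a deterministic plan.** Choose $T<u$ and $c$ with $T-\alpha\mathcal J_s(c,T)>V-\delta$. Set
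$$\mu=\frac{\ell R(0)}s,\qquad g(r)=\frac{c(r)\Gamma(r)}{\mu(T-r)+\Gamma(r)^2},\qquad\Lambda=\int_0^T(c-g\Gamma)^2+\ell\int_0^uc^2.$$
The function $g$ is bounded and piecewise continuous. If $g_0^2=s\Lambda/(\ell\,\Gamma(0)^2)$, then
$$Tg_0^2+\int_0^T(T-r)g(r)^2dr=\frac\Lambda\mu+\int_0^T\frac{(g\Gamma)^2}R=\mathcal J_s(c,T).$$
Increase $g_0>0$ slightly. Then
$$\min_{\theta>0}\{(\sqrt\zeta-\theta g_0\Gamma(0))^2+\theta^2\Lambda\}=\frac{\zeta\Lambda}{\Lambda+g_0^2\Gamma(0)^2}<\ell.$$
Multiply $c$ by the minimizing $\theta$, keeping $g$ and $g_0$ fixed. With $\gamma(r)=\alpha(g_0^2+\int_0^rg^2)$, we obtain

$$(\sqrt\zeta-g_0\Gamma(0))^2+\int_0^T(c-g\Gamma)^2+\ell\int_0^uc^2<\ell,\qquad\int_0^T(1-\gamma)>V-\delta. \tag{13}$$

Decreasing $T$ preserves the first inequality. If $\gamma(T)\ge1$, stopping just before $\gamma$ reaches one also preserves the second. We may therefore assume $\gamma(T)<1$.

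**Step 2: discretization.** Let $K$ be a large fixed integer, and put
$$\eta=T/K,\qquad\rho=\eta^{1/4},\qquad m=\eta k.$$
Constants denoted by $C$ or $O(\cdot)$ do not depend on $K$ unless it appears as a subscript. We let $d\to\infty$ with $K$ fixed.

For $1\le i\le K$, put $c_i=c(i\eta)$, $g_i=g(i\eta)$ and $b_i=g_i\sqrt{\eta n/k}$. Also put $b_0=g_0\sqrt{n/k}$. For orthonormal vectors $f_0,\dots,f_i$, define the *pool*
$$P_i=\{j\notin S:\langle X_j,f_r\rangle\in[b_r,b_r+1]\text{ for }0\le r\le i\}.$$
A standard Gaussian vector meets these conditions with probability
$$p_i=e^{-(\gamma_i+o(1))L},\qquad\gamma_i=\alpha\Big(g_0^2+\eta\sum_{r=1}^ig_r^2\Big).$$
Take $K$ so large that $\gamma_K+4\rho<1$ and $\gamma_i-\gamma_{i-1}\le\rho$. Then $dp_Ke^{-3\rho L}\gg nL$.

**Step 3: uniform properties of the design.** With probability tending to one, the null columns have the following properties.

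**(a)** Every set of at most $2m$ columns has all singular values in $\sqrt n(1\pm C\sqrt\eta)$. Distinct columns satisfy $|\langle X_j,X_l\rangle|\le C\sqrt{n\log d}$.

**(b)** For all sets $Q,Q'$ of size at least $nL$,
$$\|X_Q\|_{\rm op}^2\le CL|Q|,\qquad\|X_{Q'}^\top X_Q\|_F^2\le(1+o(1))\,n|Q||Q'|.$$

**(c)** For every $i\le K$ and every orthonormal family $f_0,\dots,f_i$, we have $|P_i|\ge dp_i/2$. If $Q\subseteq P_i$ and $|Q|\ge dp_ie^{-3\rho L}$, then the component of $|Q|^{-1}\sum_{j\in Q}X_j$ orthogonal to the family has norm at most $4\sqrt{\rho L}$.

Property (a) follows from (T1), Gaussian tails and a union bound, since there are at most $e^{3mL}$ sets of the stated size.

For (b), apply (T1) to the matrices of operator norm at most $\sqrt{|Q|}+2\sqrt n$, with $t=2\sqrt{|Q|L}$. There are at most $e^{|Q|(L+1)}$ sets of size $|Q|$. Simultaneously for all $Q$, it follows that
$$X_Q/\sqrt{|Q|}=G_Q+\Delta_Q,\qquad\|G_Q\|_{\rm op}\le1+2/\sqrt L,\qquad\|\Delta_Q\|_F\le2\sqrt L.$$
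This gives the first bound. The matrix $G_{Q'}^\top G_Q$ has rank at most $n$, so its Frobenius norm is at most $(1+o(1))\sqrt n$. The other three products contribute $O(L)=o(\sqrt n)$.

For (c), consider intersections of at most $2K+3$ halfspaces. By Sauer's lemma, their shatter function at $2d$ is $e^{O_K(nL)}$. By (T2), every such set of Gaussian measure $p$ contains between $0.9dp-O_K(nL)$ and $1.1dp+O_K(nL)$ null columns. This bounds $|P_i|$.

Now let $w$ be a unit vector orthogonal to the family. The number of $j\in P_i$ with $\langle X_j,w\rangle>3\sqrt{\rho L}$ is at most
$$1.1\,dp_ie^{-9\rho L/2}+O_K(nL)=o(|Q|).$$
By Cauchy–Schwarz and (b), these columns contribute $o(\sqrt L)$ to the mean over $Q$ in direction $w$. This proves (c).

Fix data with these properties and fix any $v$-tree. All remaining probabilities refer to the following experiment.

**Step 4: a random descent.** Extend the tree arbitrarily so that every path queries every variable. Answer queries in $S$ according to the indicator of $A$. Put $f_0=a$. In phase $i=1,\dots,K$:

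- answer $0$ for null variables outside $P_{i-1}$;
- answer $1$ independently with probability $q_i=m/N_i$ for variables in $P_{i-1}$, where $N_i=\lceil dp_ie^{-\rho L}\rceil$;
- end the phase after $N_i$ queries to $P_{i-1}$.

Let $Q_i$ be the set of these $N_i$ variables, and let $B_i\subseteq Q_i$ be those answered $1$. Let $\Pi_i$ project orthogonally to $f_0,\dots,f_{i-1}$. Define
$$D_i=\sum_{l\in Q_i}(\mathbf 1_{\{l\in B_i\}}-q_i)\Pi_iX_l,\qquad f_i=-D_i/\|D_i\|.$$
Step 5 shows inductively that every phase can be completed with probability tending to one.

Binomial concentration gives $|B_i|=(1+o(1))m$ with probability tending to one. Property (c) applies to $Q_i\subseteq P_{i-1}$, so

$$\sum_{l\in B_i}X_l=m\sum_{r<i}b_rf_r+D_i+O(m\sqrt{\rho L}), \tag{14}$$

where the error is measured in Euclidean norm. The first term on the right has norm $O(m\sqrt L)=O(\sqrt\eta)\sqrt{mn}$. By (a),

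$$\|D_i\|=(1+O(\sqrt\eta))\sqrt{mn}. \tag{15}$$

**Step 5: the tree cannot exhaust future pools.** Let $U_i$ be the set of members of $P_i$ queried by the end of phase $i$. Then $U_0=\emptyset$ and $U_i\subseteq Q_i\cup(U_{i-1}\cap P_i)$.

Condition on the first $i-1$ phases and fix $j\in U_{i-1}$. The quantity $-\langle X_j,D_i\rangle$ is the terminal value of a martingale in the coins of phase $i$. For $l\in Q_i$ we have $l\ne j$, and both columns lie in $P_{i-1}$. Hence
$$\langle X_j,\Pi_iX_l\rangle=\langle X_j,X_l\rangle+O(L).$$
The increments are therefore $O(\sqrt{n\log d})$. The predictable quadratic variation is at most $q_i\sum_{l\in Q_i}\langle X_j,\Pi_iX_l\rangle^2$. Whatever $Q_i$ turns out to be, (b) shows that this exceeds $(1+\sqrt\eta)mn$ for fewer than $nL$ indices $j$.

If $j\in P_i$ and (15) holds, the martingale ends at or above $(1-C\sqrt\eta)b_i\sqrt{mn}$. By (T3), the probability of reaching this level with variation at most $(1+\sqrt\eta)mn$ is at most
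$$\exp\{-(1-C\sqrt\eta)b_i^2/2\}\le\frac{p_i}{p_{i-1}}e^{C\eta^{3/2}L}.$$
The increment term in (T3) is negligible because $L\log d=o(k)$. Markov's inequality now gives, with probability tending to one,
$$|U_i|\le N_i+nL+|U_{i-1}|\frac{p_i}{p_{i-1}}e^{2C\eta^{3/2}L}.$$
Iterating,
$$\frac{|U_i|}{dp_i}\le2K\exp\{-(\rho-2CT\sqrt\eta)L\}\longrightarrow0$$
for large fixed $K$. Thus $|P_i\setminus U_i|\ge dp_i/4$, which is enough for the next phase.

**Step 6: the final node is open.** Let $F=P_K\setminus U_K$, and let $\Pi$ be the projector onto $\ker X_F$. Since $\operatorname{tr}(I-\Pi)\le n=o(|F|)$, there is $F'\subseteq F$ with $|F'|=(1-o(1))|F|$ and $\min_{j\in F'}\Pi_{jj}=1-o(1)$.

On $B_i$, set $z_j=1$ and $\beta_j=c_i/\sqrt k$. On $F'$, set
$$z_j=\frac{uk-\sum_i|B_i|}{|F'|},\qquad\beta_j=\frac{\Gamma(T)\sqrt k}{|F'|}.$$
Set both to zero on the other null columns. Together with the indicator of $A$, this $z$ is feasible at the final node. Moreover,
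$$\sum_{j\notin S}\frac{\beta_j^2}{z_j}=\eta\sum_ic_i^2+\frac{\Gamma(T)^2}{u-T}+o(1),\qquad\frac{\Gamma(T)^2}{u-T}\le\int_T^uc^2.$$
Write $\Gamma_i=\Gamma(T)+\eta\sum_{r>i}c_r$. Equations (14) and (15), with property (c) applied to $F'$, give
$$\sum_{j\notin S}\beta_jx_j=g_0\Gamma_0\,a+\sqrt\eta\sum_{i=1}^K(g_i\Gamma_i-c_i)f_i+O(\sqrt\rho).$$
The resulting Riemann sums converge to the integrals in (13). For large $K$ and then large $d$,

$$\Big\|\sqrt\zeta\,a-\sum_{j\notin S}\beta_jx_j\Big\|^2+\ell\sum_{j\notin S}\frac{\beta_j^2}{z_j}\le\ell'<\ell, \tag{16}$$

with $\ell'$ independent of $d$. By (11) and $M_A\preceq\zeta aa^\top$, the node is open for the perspective bound.

For the semidefinite bound, the inequality $M_A\preceq\zeta aa^\top$ implies
$$\bar y=\vartheta\sqrt\zeta\,a+\sum_{j\in A}w_jx_j\qquad\text{with }\vartheta^2+\|w\|^2\le1.$$
Use the rescaled coefficient vector $\tilde\beta=(w,\vartheta\beta)$. Let $\beta_0$ and $z_0$ be the common values of $\tilde\beta$ and $z$ on $F'$. Extend $\Pi$ by zeros and take
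$$W=\tilde\beta\tilde\beta^\top+\frac{\beta_0^2(1/z_0-1)}{\min_{j\in F'}\Pi_{jj}}\,\Pi.$$
This satisfies the constraints of (6). Since $X\Pi=0$, the rescaled objective is at most $\vartheta^2(\ell'+o(1))+\ell\|w\|^2$. This is below $\ell$ when $\vartheta\ne0$. When $\vartheta=0$, shrinking $w$ slightly gives a value below $\ell$. The node is therefore open for (6) as well.

**Step 7: counting.** The final node and all its ancestors are open, have free variables, and have fewer than $k$ ones. None can be a leaf, so the final node belongs to the original tree.

The experiment succeeds with probability at least $1/2$. Any particular successful final node is reached with probability at most
$$\prod_iq_i^{|B_i|}=\exp\Big\{-kL\Big(\eta\sum_{i=1}^K(1-\gamma_i-\rho)+o(1)\Big)\Big\}.$$
As $K\to\infty$, the sum tends to $\int_0^T(1-\gamma)>V-\delta$. This proves the bound on the number of nodes. ∎

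## D Proof of Theorem 5.2

Write $u=u_A$, $s=s_A$, $\zeta=\ell+s$ and $\eta=m/k\le\delta^3$.

In a given tree, a node is determined by its depth and its set of ones. Any subtree below $(S\setminus A,A)$ therefore has at most $(d+1)e^{ukL+k}$ nodes. This settles the case $s=0$, where $V(u,0)=u$. Assume $s>0$.

By (12), each $\mathcal F_i$ with $i\ge1$ lies in $\ker M_A$. It is orthogonal to $\mathcal W_i$ and to all earlier batches. Also,

$$x_{B_i}^\top\mathcal F_i=x_{B_i}^\top\mathcal W_i,\qquad\dim\mathcal W_i\le2^{i-1}. \tag{17}$$

These spaces can be defined for any sequence of disjoint batches $B_1,\dots,B_K$, whether or not it occurs in the tree. Give such a sequence the *cost*
$$\mathcal C=\sum_{i=1}^K\big(\eta\theta_i+\psi(\nu_i)\big),$$
where, with $P_{\mathcal W}$ denoting orthogonal projection onto $\mathcal W$,
$$\eta\theta_i=\sum_{j\in B_i}\|P_{\mathcal W_i}x_j\|^2,\qquad\nu_i=\min\{1,\lambda_{\min}(Y_i^\top Y_i)\},\qquad\psi(\nu)=\nu-1-\log\nu.$$

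### D.1 Open nodes have large cost

**Lemma D.1.** *If the node at which $B_K$ is completed is open, then*
$$\alpha\mathcal C\ge K\eta-V(u,s)-5\delta.$$

*Proof.* We may assume $K\eta>3\delta$. Among the last $\lceil\delta/\eta\rceil$ batches, let $p$ index one with the smallest $\theta_p$. Then

$$\delta\theta_p\le\mathcal C,\qquad(p-1)\eta\ge K\eta-2\delta>0. \tag{18}$$

**Step 1: projection.** Take $z$ from Lemma 4.1(i), and compress that matrix inequality to $\mathcal W_p$. The compression of $M_A$ is $\zeta aa^\top$. By (11), some $\beta$ satisfies

$$\Big\|\sqrt\zeta\,a-P_{\mathcal W_p}\sum_{j\notin S}\beta_jx_j\Big\|^2+\ell\sum_{j\notin S}\beta_j^2/z_j<\ell. \tag{19}$$

For $i<p$, let block $i$ be $B_i$, with length $\eta_i=\eta$. Let block $p$ contain all other null columns with $z_j>0$, with length $\eta_p=u-(p-1)\eta>0$. Block $i$ has total $z$-weight at most $\eta_ik$. For $0\le q<i\le p$, define
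$$\tau_i=\sum_{j\in\text{block }i}\frac{\beta_j^2}{z_j},\qquad\eta_ih_{iq}^2=\sum_{j\in\text{block }i}z_j\|P_{\mathcal F_q}x_j\|^2,\qquad G_q=\sum_{i>q}\sqrt{\tau_i\eta_i}\,h_{iq}.$$

The average of $\|P_{\mathcal W_l}x_j\|^2$ over $B_l$ is $\theta_l/k$. By the branching rule, no column still free when $B_l$ is completed exceeds this average. Hence

$$\sum_{q<l}h_{iq}^2\le\theta_l\qquad(1\le l\le i\le p). \tag{20}$$

For $i<p$, we may replace $\beta_{B_i}$ by its projection onto $x_{B_i}^\top\mathcal W_p=x_{B_i}^\top\mathcal W_i$. This leaves the first term of (19) unchanged and does not increase the second. The vector $Y_i(Y_i^\top Y_i)^{-1}\beta_{B_i}$ then lies in $\mathcal F_i$. Its squared norm is at most $\tau_i/\nu_i$, and its inner product with $x_{B_i}\beta_{B_i}$ is $\tau_i$. Thus
$$\|P_{\mathcal F_i}x_{B_i}\beta_{B_i}\|\ge\sqrt{\nu_i\tau_i}.$$
In the space $\mathcal F_q$, earlier blocks contribute zero. Later blocks contribute a vector of norm at most $G_q$, by Cauchy–Schwarz. Therefore

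$$(\sqrt\zeta-G_0)_+^2+\sum_{q=1}^{p-1}(\sqrt{\nu_q\tau_q}-G_q)_+^2+\ell\sum_{i=1}^p\tau_i<\ell. \tag{21}$$

Since (21) is strict and continuous in the $\tau_i$, we may assume that all $\tau_i$ are positive.

**Step 2: stretching the blocks.** We define new lengths $\hat\eta_i$ backwards. Start with $\hat\eta_p=\eta_p$ and $T_p=\delta^2$, and use the notation
$$w_i=\sqrt{\tau_i\hat\eta_i},\qquad\Gamma_i=\sum_{l\ge i}w_l,\qquad\phi_i=T_i/\Gamma_i,\qquad R_i=\Gamma_i^2/T_i.$$
For $i<p$, set
$$\hat\eta_i=\max\{\eta,\tau_i\phi_{i+1}^2\},\qquad T_i=T_{i+1}+\hat\eta_i.$$
Call block $i$ *stretched* if $\hat\eta_i>\eta_i$. Since $\hat\eta_i/w_i\ge\phi_{i+1}$, we have $\phi_i\ge\phi_{i+1}$, with equality for stretched blocks.

Put $\hat h_{iq}^2=h_{iq}^2\eta_i/\hat\eta_i$ and $\hat\theta_i=\theta_i\eta_i/\hat\eta_i$. Then $G_q=\sum_{i>q}w_i\hat h_{iq}$, and Cauchy–Schwarz gives
$$G_q^2/R_{q+1}\le\phi_{q+1}\sum_{i>q}w_i\hat h_{iq}^2.$$
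Summation by parts and (20) give
$$\sum_{q<i}\phi_{q+1}\hat h_{iq}^2=\phi_i\sum_{q<i}\hat h_{iq}^2+\sum_{l=1}^{i-1}(\phi_l-\phi_{l+1})\sum_{q<l}\hat h_{iq}^2\le\phi_i\hat\theta_i+\sum_{l=1}^{i-1}(\phi_l-\phi_{l+1})\hat\theta_l.$$
Here we used $\hat h_{iq}\le h_{iq}$, and that $\hat\theta_l=\theta_l$ whenever $\phi_l>\phi_{l+1}$.

Multiply by $w_i$ and sum over $i$. For $l<p$, the coefficient of $\hat\theta_l$ is
$$w_l\phi_l+\Gamma_{l+1}(\phi_l-\phi_{l+1})=T_l-T_{l+1}=\hat\eta_l.$$
For $l=p$ it is $\delta^2$. Consequently,

$$\sum_{q=0}^{p-1}\frac{G_q^2}{R_{q+1}}\le\sum_{l<p}\eta\theta_l+\delta^2\theta_p. \tag{22}$$

**Step 3: eliminating $G_q$ and $\nu_q$.** Let $\mu=\ell R_1/s$, so that $\zeta/(\mu+R_1)=\ell/\mu=s/R_1$. For $x,G\ge0$ and $R,\nu>0$, we have
$$\frac{x^2}{\mu+R}\le\frac{(x-G)_+^2}\mu+\frac{G^2}R,\qquad\log(1+x)\le\nu x+\psi(\nu).$$
Combining these inequalities with (18), (21) and (22) yields

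$$\frac s{R_1}\sum_{i=1}^p\tau_i+\sum_{q=1}^{p-1}\log\Big(1+\frac{\tau_q}{\mu+R_{q+1}}\Big)\le(1+\delta)\mathcal C. \tag{23}$$

**Step 4: an admissible profile.** Lay out consecutive intervals of lengths $\hat\eta_1,\dots,\hat\eta_p$, and put $c=\sqrt{\tau_i/\hat\eta_i}$ on the $i$-th. Let $\hat T=\sum_{i<p}\hat\eta_i$. The function
$$\tilde R(r)=\frac{\Gamma(r)^2}{\hat T+\delta^2-r}$$
is at most the function $R(r)$ in (7), and it equals $R_i$ at the left end of interval $i$. Hence
$$\mathcal J_s(c,\hat T)\le\frac s{R_1}\sum_i\tau_i+\int_0^{\hat T}\frac{c^2}{\mu+\tilde R}.$$

On a stretched interval $q$, we have $\tilde R'=-c^2$. The integral over that interval equals the $q$-th logarithm in (23).

On an unstretched interval, $\eta/T_{q+1}\le\delta$. This gives $\tilde R\ge R_{q+1}/(1+\delta)$ and $\tau_q/R_{q+1}=\tau_q\phi_{q+1}^2/T_{q+1}\le\delta$. The integral is then at most $(1+\delta)^2$ times the $q$-th logarithm.

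It follows that $\mathcal J_s(c,\hat T)\le(1+\delta)^3\mathcal C$. Stretching only increases the fraction $\hat T/(\hat T+\eta_p)$, so this fraction is at least $(p-1)\eta/u$. Dilation invariance and (18) now give
$$V(u,s)\ge K\eta-2\delta-\alpha(1+\delta)^3\mathcal C.$$
Since $K\eta\le1$, $V\ge0$ and $\mathcal C\ge0$, the lemma follows. ∎

### D.2 Counting sequences of large cost

Fix disjoint batches $B_1,\dots,B_K$. Their number $K\le1/\eta$ is bounded. Condition on $(X_S,\epsilon)$ and on the columns of the batches before $B_i$.

The variable $n\eta\theta_i$ is chi-square with $O_\delta(k)=o(n)$ degrees of freedom. It is independent of $Y_i$. In suitable coordinates, $\sqrt n\,Y_i$ is a standard Gaussian matrix of size $(n-O(k))\times m$. We claim that, for fixed $x\ge0$, both $\eta\theta_i$ and $\psi(\nu_i)$ are at least $x$ with conditional probability at most $e^{-nx/2+o(n)}$.

For $\eta\theta_i$ this is the chi-square tail bound. For $\psi(\nu_i)$, choose a constant $C$ so large that $\|Y_i\|_{\rm op}>C$ has probability at most $e^{-nx}$. Outside that event, $\nu_i\le\nu<1$ implies $\|Y_iw\|\le\sqrt\nu+\delta'$ for some $w$ in a $(\delta'/C)$-net of the unit sphere. The net has size $e^{O(k)}$. For each $w$ and small $\delta'$, the chi-square lower tail is at most
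$$\exp\{-n\psi((\sqrt\nu+\delta')^2)/2+o(n)\}.$$
Letting $\delta'\downarrow0$ proves the claim.

Truncate the $2K$ summands of $\mathcal C$ at $1/\alpha$, round them to a fine finite grid, and condition successively. Uniformly in $A$ and $x\le1/\alpha$, this gives
$$\mathbb P(\mathcal C\ge x\mid X_S,\epsilon)\le e^{-\alpha xkL+o(kL)}.$$
There are at most $\binom dm^K\le e^{K\eta kL+O_\delta(k)}$ sequences. By Lemma D.1, the expected number that lead to an open node is at most $\exp\{(V(u,s)+5\delta+o(1))kL\}$.

Every internal node is open. It is determined by its completed batches, an incomplete batch of fewer than $m$ elements, and its depth. The last two items contribute a factor at most $e^{(\delta^3+o(1))kL}$. Summing over $K$, including $K=0$, and adding the leaves proves Theorem 5.2. ∎

## E Proof of Theorem 5.3

**Fixed $v$.** For the upper bound, sum Theorem 5.2 over the $2^k$ sets $A$ and apply Markov's inequality. Lemmas 3.2 and 4.1 give
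$$\max_AV(u_A,s_A)\le E(v)+o_P(1).$$
A $v$-tree for the perspective bound is also one for the semidefinite bound.

For the lower bound, assume $E(v)>0$ and let $u>0$ attain (10). Let $A$ index the $k-\lceil uk\rceil$ largest coefficients. By Lemma 4.1, Theorem 5.1 applies with $s=s(u,v)+\delta$. Letting $\delta\downarrow0$ in both bounds proves the first limit.

Since $\mathsf N$ is monotone and $E$ is continuous, it remains to prove that $\mathrm{OPT}/n\to v_{\rm opt}$ in probability.

**Lower bound on $\mathrm{OPT}$.** Fix $0<v<v_{\rm opt}$. By compactness and Lemma 4.1, there is $\delta>0$ such that, with probability tending to one, $s_A\ge\hat s(u_A)+\delta$ for all $A$. Put $\zeta=\ell+\hat s(u_A)+\delta$. Let $a$ be a unit top eigenvector of $M_A$, and let $P$ project onto $\operatorname{span}(a)\oplus\ker M_A$. This space has dimension $n-O(k)$.

Suppose a support $A\cup N$, with $N$ null and $|N|\le u_Ak$, has objective below $nv$. Compressing as in (19) gives a vector $\beta$ with

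$$\|\sqrt\zeta\,a-Px_N\beta\|^2<\ell(1-\tau),\qquad\tau=\|\beta\|^2. \tag{24}$$

By (T1), with probability tending to one all matrices $x_N$ with $|N|\le k$ have bounded operator norm. Since $\zeta\ge\ell+\delta$, inequality (24) then forces $\tau\in[\tau_0,1]$ for a constant $\tau_0>0$.

For fixed $\beta$, apply Chernoff's bound with parameter $n\omega/2$, where $1+\omega\tau=\zeta/\ell$. The probability that (24) holds up to an additive error $\delta'$ is at most
$$\exp\Big\{-\frac n2\Big[\frac{\omega\zeta}{1+\omega\tau}+\log(1+\omega\tau)-\omega\ell(1-\tau)-O(\delta')-o(1)\Big]\Big\}.$$
The first three terms sum to $\Psi(\zeta-\ell)\ge u_A/\alpha+\delta$. The sets $A$, the sets $N$ and a constant-mesh net for $\beta$ give $e^{u_AkL+O(k)}$ possibilities for each value of $u_A$. For small $\delta'$, the union bound tends to zero.

**Upper bound on $\mathrm{OPT}$.** Fix $v>v_{\rm opt}$. There is $u>0$ with $\Psi(s(u,v))<u/\alpha$. Let $A$ index the $k-\lceil uk\rceil$ largest coefficients, and start from $M=M_A$. Fix a large $K$ and a small $\delta>0$, and put $\eta=u/K$.

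As long as $\zeta=\lambda_{\max}(M)\ge\ell$, let $a$ be a unit top eigenvector. Choose $m=\lfloor\eta k\rfloor$ unused null columns with $\langle X_j,a\rangle\ge\sqrt{2(1-\delta)L}$. By (T2) for halfspaces, with probability tending to one enough such columns exist for every $a$. Subtract their outer products $x_jx_j^\top$ from $M$.

The vector $\xi=m^{-1/2}\sum_jx_j$ satisfies
$$\langle\xi,a\rangle^2\ge(1-\delta-o(1))\eta/\alpha,\qquad\|\xi\|^2\le1+C\sqrt\eta,$$
the second bound following from (T1) and a union bound. The new matrix is at most $\zeta aa^\top-\xi\xi^\top$. The top eigenvalue $\zeta'$ of the latter satisfies
$$(\zeta-\zeta')(\zeta'+\|\xi\|^2)=\zeta\langle\xi,a\rangle^2.$$
Unless the top eigenvalue drops below $\ell$, the round therefore decreases $\zeta+\log\zeta$ by at least
$$(\zeta-\zeta')(1+1/\zeta)\ge\frac{(1-\delta-o(1))\eta}{\alpha(1+C\sqrt\eta)}.$$
For large $K$ and small $\delta$, the total over $K$ rounds exceeds $\Psi(s_A)$. The top eigenvalue thus falls below $\ell$ after at most $uk$ columns. By (11), $\mathrm{OPT}<nv$. ∎

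## F Proofs of Corollaries 6.1 and 6.2

*Proof of Corollary 6.1.* We have $v_{\rm opt}\le v_*$. By (9), $E(v_*)>0$ exactly when $\alpha<\alpha_c$. If $v_{\rm opt}<v_*$, the minimum defining $v_{\rm opt}$ is attained at some $u>0$. There $s(u,v_{\rm opt})=\hat s(u)<u/\alpha$, so $E(v_{\rm opt})>0$. Together with the monotonicity of $E$, this proves (i).

The equation $\Phi(u,s)=v_*$ reads

$$e(u)=s\left[\frac{\sigma^2(1+\ell+s)}\ell+\frac{e(1)(\ell+s)}{1+\ell}\right]. \tag{25}$$

Thus $s(u,v_*)=O(e(u))$, which proves (ii).

For (iii), the inequality $\log(1+\hat s(u)/\ell)\le1/\alpha$ gives $v_{\rm opt}\ge\sigma^2e^{-1/\alpha}$. Hence $s(1,v_{\rm opt})\le\ell(\sigma^2+e(1))/v_{\rm opt}\to0$, and (9) applies. ∎

*Proof of Corollary 6.2.* When $e(u)=u$, equation (25) shows that $s(u,v_*)$ is concave in $u$ and vanishes at zero. Its value at one is
$$s_1=\frac\ell{\ell+\sigma^2(1+\ell)}.$$
Hence $s(u,v_*)\ge us_1$ and $\alpha_c=1/s_1$.

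If $\alpha\Psi(s_1)\ge1$, concavity of $\Psi$ gives $\hat s(u)\le s(u,v_*)$, so $v_{\rm opt}=v_*$. Concavity of $J(t,\cdot)$ gives $V(u,s(u,v_*))\le uV(1,s_1)$, so $E(v_*)=V(1,s_1)$. The displayed bounds follow from (8) and (9), as does the strict inequality $V(1,s_1)<1-\alpha s_1$.

Finally, fix a branching order. Take $v<v_*$ close to $v_*$, and choose constants with
$$s>s(1,v),\qquad\alpha s<\kappa<1,\qquad s/\kappa<g_0^2<1/\alpha.$$
Let $a=y/\|y\|$ and $b_0=g_0\sqrt{n/k}$. Let $F$ consist of the null columns in the second half of the order with $\langle X_j,a\rangle\in[b_0,b_0+1]$. The null columns are independent of $a$. With probability tending to one, therefore, $|F|\gg n$ and their mean is $b_0a+O(1)$.

Put $z_j=\kappa k/|F|$ on $F$ and use a common coefficient there. With $\zeta=\ell+s$, the minimum of the left side of (16) over that coefficient tends to
$$\frac{\ell(\ell+s)}{\ell+\kappa g_0^2}<\ell.$$
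Every node at depth $\lfloor d/2\rfloor$ with $\lfloor(1-\kappa)k\rfloor$ ones is therefore open and must appear in the tree. There are $e^{(1-\kappa+o(1))kL}$ such nodes. Let $v\uparrow v_*$ and $\kappa\downarrow\alpha s_1$. ∎
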